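\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{On the positive operators whose linear programming problems\\ always have multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gretsky, Ostroy and Zame stated that the problem of maximizing $\ip{x}{c}$
subject to $x\geq0$, $Ax\leq b$ in Banach lattices has a Lipschitz value
function when $A$ is onto, preserves order intervals and is bounded below on
the positive cone. Z\u{a}linescu found gaps in their proof. We show that the
statement is true and has a converse. If the range space has finite cotype,
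then a strictly positive operator $A$ admits Lagrange multipliers for all
$b\geq0$ and all $c$ exactly when it is a finite sum of operators of this
kind, each acting between bands. Thus the mere existence of multipliers forces
Lipschitz value functions and a global error bound. In $L^{1}$ the only such
problems are weighted assignment problems with coalitions of bounded size.
The cotype hypothesis cannot be omitted. For the opposite constraint
$Ax\geq b$, as in Kretschmer's example, we prove in arbitrary Banach lattices
that multipliers always exist exactly when the set of feasible right-hand
sides is closed.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Banach lattices and let $A:X\rightarrow Y$ be a
positive operator. For $b\in Y_{+}$ and $c\in X^{\ast}$ we consider the
packing problem

\medskip(P) \ maximize $\ \ip{x}{c}$ \ s.t. \ $x\in X_{+}$, $\ Ax\leq b$,

\medskip\noindent whose dual is

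\medskip(D) \ minimize $\ \ip{b}{z}$ \ s.t. \ $z\in Y_{+}^{\ast}$, $\ A^{\ast}z\geq c$.

\medskip\noindent We write $F(b)$ for the feasible set of (P) and $v_{c}(b)$
for its value. A \emph{multiplier} for $(b,c)$ is a feasible point $z$ of (D)
with $\ip{b}{z}=v_{c}(b)$. So a multiplier exists when there is no duality gap
and (D) has an optimal solution.

\smallskip Gretsky, Ostroy and Zame \cite[Th.\ 1]{GOZ} showed that this
happens precisely when the value function has a supergradient at $b$; see also
\cite[Prop.\ 2.5]{Sha} and \cite[Prop.\ 3]{Zal}. Lipschitz continuity of the
value function is sufficient for that. It is not necessary at a given point,
as they showed by modifying an example of Kretschmer \cite{Kre}. With the
assignment model in mind, they stated in \cite[Prop.\ 2]{GOZ} that $v_{c}$ is
Lipschitz on $Y_{+}$ if $A(X_{+})=Y_{+}$, $A[0,x]=[0,Ax]$ for $x\in X_{+}$,
and $A$ is bounded below on $X_{+}$. Z\u{a}linescu \cite[Sect.\ 6]{Zal}
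reproduced the proof and identified several unjustified steps, without
deciding whether the statement holds.

These hypotheses look very special, and one expects many unrelated operators
to have multipliers for all $b$ and $c$. \emph{Which positive operators do?}
We prove that, when $Y$ has finite cotype, they are just the finite sums of
the operators from \cite[Prop.\ 2]{GOZ}, each acting between bands (Theorem
\ref{t-main}). The hypothesis on $Y$ covers $L^{p}$ and $\ell^{p}$ for
$1\leq p<\infty$, as well as spaces of measures, and nothing is assumed about
$X$. In particular, the difference between having supergradients and being
Lipschitz disappears once all the data are allowed to vary.

\smallskip There is a large literature on duality for whole families of data.
When one of $b$, $c$ is fixed and the other varies, the characterizations take
the form of closedness or epigraph conditions on auxiliary sets; see
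\cite{DJK,FLN} and the recent paper \cite{KKM}. Universal duality in the sense
of \cite{STO} asks for equal values for all data, feasible or not. Sufficient
conditions for complementary slackness in infinite packing and covering
problems are given in \cite{RTV}. Multiplier rules are related to error bounds
for a single constraint system in \cite{Aze,NY}. In Theorem \ref{t-main} no
bound on the multipliers is assumed, while the conclusion gives an error bound
of Hoffman type \cite{Hof} that is uniform in $b$, together with the form of
$A$ itself. We know of no earlier result of this kind. On the operator side,
the closest result is the theorem of Bernau, Huijsmans and de Pagter
\cite{BHP} that a positive $n$-disjoint operator into a Dedekind complete
lattice is a sum of $n$ lattice homomorphisms. The first half of the proof of
Proposition \ref{p-dec} is a predual version of it.

\smallskip Section 2 contains the main theorem and its easy implications,
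which include a proof of \cite[Prop.\ 2]{GOZ}. The converse is proved in
Sections 3 and 4, and is made explicit for $L^{1}$ and $\ell^{p}$ in Section
5. The examples of Section 6 concern the hypothesis on $Y$. In Section 7 we
answer the same question for the constraint $Ax\geq b$.

\smallskip We end this section with notation and some standard facts; see
\cite[Sect.\ 2.4]{MN} and \cite[Sects.\ 1.a, 1.b, 1.f]{LT}. A Banach lattice
is \emph{order continuous} (o.c.\ for short) if its increasing order bounded
sequences converge or, equivalently, if its disjoint order bounded sequences
tend to $0$. In that case increasing order bounded nets converge, order
intervals are weakly compact, every closed ideal is the range of a band
projection, and the band projections form a complete Boolean algebra.

By \cite[Th.\ 1.b.14]{LT}, an o.c.\ Banach lattice $X$ with a weak unit can be
identified with an ideal of $L^{1}(\mu)$ for some probability measure $\mu$.
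The inclusions $L^{\infty}(\mu)\subset X\subset L^{1}(\mu)$ are then
continuous, and the elements of $X^{\ast}$ are measurable functions acting by
integration. In this setting sets are taken modulo null sets, and a set $E$ is
identified with the band projection $x\mapsto\chi_{E}x$. We write $[f>0]$ for
the set where $f$ is positive, and similarly for other conditions.

The Banach lattice $Y$ has \emph{finite cotype} iff there are
$q,C\in[1,\infty[$ such that
$(\sum\Vert y_{i}\Vert^{q})^{1/q}\leq C\Vert\sum y_{i}\Vert$ for all finite
disjoint families $(y_{i})$. Such a lattice is o.c. We shall use the
inequality in the following form: if $R_{1},\dots,R_{n}$ are disjoint band
projections of $Y$, then
\begin{equation}
\big[\,\Vert x\Vert=1,\ \ \Vert R_{i}Ax\Vert\geq\theta>0\ \text{ for all }i\,\big]
\ \Rightarrow\ n\leq(C\Vert A\Vert/\theta)^{q}. \label{r-count}
\end{equation}

The operator $A$ is \emph{strictly positive} if the closed ideal
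$N_{A}:=\{x\mid A|x|=0\}$ is $\{0\}$. Assuming this is only a normalization.
Indeed, $v_{c}$ and (D) do not change when $c$ is replaced by $c^{+}$, and
$v_{c}(b)<\infty$ forces $c^{+}$ to vanish on $N_{A}$; hence one may work in
$X/N_{A}$.

\section{A converse for Proposition 2 from \cite{GOZ}}

We call a positive operator $B:X\rightarrow Y$ \emph{elementary} if there are
a band projection $\pi$ of $X$ and a constant $M>0$ such that $B=B\pi$ and
\[
\forall x\in X_{+}:\quad B[0,x]=[0,Bx]\quad\text{and}\quad\Vert\pi x\Vert\leq M\Vert Bx\Vert.
\]
The range of such an operator is an ideal, and it is closed because absolutely
convergent series in it can be lifted. So $B:\pi X\rightarrow B(X)$ satisfies
exactly the hypotheses of \cite[Prop.\ 2]{GOZ}.

\begin{theorem}
\label{t-main}Let $A:X\rightarrow Y$ be strictly positive and let $Y$ have
finite cotype. The following assertions are equivalent:

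\emph{(i)} a multiplier exists for every $(b,c)\in Y_{+}\times X^{\ast}$ for
which \emph{(P)} has an optimal solution;

\emph{(ii)} a multiplier exists for every $(b,c)\in Y_{+}\times X^{\ast}$;

\emph{(iii)} $v_{c}$ is finite and Lipschitz on $Y_{+}$ for every $c\in X^{\ast}$;

\emph{(iv)} there is $L>0$ such that
$d(x,F(b))\leq L\Vert(Ax-b)^{+}\Vert$ for all $x\in X_{+}$, $b\in Y_{+}$;

\emph{(v)} $A$ is a finite sum of elementary operators.

\noindent The implications \emph{(v)} $\Rightarrow$ \emph{(iv)} $\Rightarrow$
\emph{(iii)} $\Rightarrow$ \emph{(ii)} $\Rightarrow$ \emph{(i)} hold for every
Banach lattice $Y$.
\end{theorem}

Proof of the last assertion. (v) $\Rightarrow$ (iv) Let
$A=B_{1}+\dots+B_{N}$, with projections $\pi_{k}$ and constants $M_{k}$. Take
$x\in X_{+}$ and $b\in Y_{+}$, and set $y:=(Ax-b)^{+}\in[0,Ax]$. By the Riesz
decomposition property, $y=\sum y_{k}$ with $0\leq y_{k}\leq B_{k}\pi_{k}x$.
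Choose $u_{k}\in[0,\pi_{k}x]$ with $B_{k}u_{k}=y_{k}$; then
$\Vert u_{k}\Vert\leq M_{k}\Vert y\Vert$. For $u:=u_{1}\vee\dots\vee u_{N}$
one has $0\leq u\leq x$ and $Au\geq y$. Hence $x-u\in F(b)$, and
$\Vert u\Vert\leq(\sum M_{k})\Vert y\Vert$.

(iv) $\Rightarrow$ (iii) Since $F(0)=\{0\}$, one has
$\Vert x\Vert\leq L\Vert Ax\Vert$ on $X_{+}$, and so $v_{c}$ is finite. If
$x\in F(b^{\prime})$, then $(Ax-b)^{+}\leq(b^{\prime}-b)^{+}$. It follows that
\begin{equation}
v_{c}(b^{\prime})-v_{c}(b)\leq L\Vert c\Vert\,\Vert(b^{\prime}-b)^{+}\Vert
\quad(b,b^{\prime}\in Y_{+}). \label{r-lip}
\end{equation}

(iii) $\Rightarrow$ (ii) This is known \cite{GOZ}; we recall the argument. If
$v_{c}$ is $K$-Lipschitz, then
$y\mapsto\sup_{b^{\prime}\geq0}\,(v_{c}(b^{\prime})-K\Vert y-b^{\prime}\Vert)$
is a continuous concave extension of $v_{c}$ to $Y$. Let $z$ be a
supergradient of it at $b$. Testing at $0$ and $2b$ gives
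$\ip{b}{z}=v_{c}(b)$, and then $0\leq v_{c}(b^{\prime})\leq\ip{b^{\prime}}{z}$
for all $b^{\prime}\in Y_{+}$. Thus $z\geq0$, and the choice
$b^{\prime}:=Ax$ with $x\in X_{+}$ gives $A^{\ast}z\geq c$.

The implication (ii) $\Rightarrow$ (i) is trivial. \fin

For $N=1$, estimate (\ref{r-lip}) shows that \cite[Prop.\ 2]{GOZ} is true.
The objections in \cite[Sect.\ 6]{Zal} are avoided by lifting the excess
$(Ax-b)^{+}$, which always lies in $[0,Ax]$. One needs neither almost optimal
points with $Ax=b$ nor that $A$ be a lattice homomorphism.

The remaining implication (i) $\Rightarrow$ (v) follows from Propositions
\ref{p-unif} and \ref{p-dec} below.

\section{Some consequences of the existence of multipliers}

In this section and the next one, $X\neq\{0\}$, $Y$ has finite cotype, and $A$
is strictly positive and satisfies assertion (i) of Theorem \ref{t-main}.

\begin{lemma}
\label{l-zero}Let $b\in Y_{+}$, let $R$ be the band projection onto the
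disjoint complement of $b$, and let $X_{b}$ be the closed linear span of
$F(b)$. Then there is $L>0$ such that $d(x,X_{b})\leq L\Vert RAx\Vert$ for all
$x\in X_{+}$.
\end{lemma}

Proof. Let $c\in X^{\ast}$ vanish on $X_{b}$. Then $0$ is optimal for (P), so
there is a multiplier $z$, and $\ip{b}{z}=0$. Being positive, $z$ vanishes on
the closed ideal generated by $b$, which is $(I-R)Y$. Hence
$\ip{x}{c}\leq\ip{Ax}{z}\leq\Vert z\Vert\Vert RAx\Vert$ for $x\in X_{+}$. The
same argument applies to $-c$. So the image of
$\{x\in X_{+}\mid\Vert RAx\Vert\leq1\}$ in $X/X_{b}$ is weakly bounded, hence
bounded. The conclusion follows by homogeneity. \fin

For $b=0$ we get $\Vert x\Vert\leq L\Vert Ax\Vert$ on $X_{+}$. If $(x_{n})$ is
increasing and order bounded, then $(Ax_{n})$ converges, and so $(x_{n})$ is a
Cauchy sequence. Therefore \emph{$X$ is order continuous}.

For a band projection $R$ of $Y$, let $\Gamma(R)$ be the band projection of
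$X$ whose kernel is the closed ideal $\{x\mid RA|x|=0\}$. If $A$ is a matrix
and $R$ is a set of rows, then $\Gamma(R)$ is the set of columns having a
nonzero entry in $R$. For $x\in X_{+}$ one has
$RAx=0\Leftrightarrow\Gamma(R)x=0$, whence
\begin{equation}
RA=RA\Gamma(R),\quad\Gamma(\sup\nolimits_{i}R_{i})=\sup\nolimits_{i}\Gamma(R_{i}),
\quad\Gamma(0)=0,\quad\Gamma(I)=I. \label{r-gamma}
\end{equation}
Let $L_{R}\in[0,\infty]$ be the infimum of those $L\geq0$ for which
\begin{equation}
\Vert\Gamma(R)x\Vert\leq L\Vert RAx\Vert \label{r-LR}
\end{equation}
holds for all $x\in X_{+}$. The main step of the proof is the following
uniform boundedness principle.

\begin{proposition}
\label{p-unif}One has $\sup_{R}L_{R}<\infty$.
\end{proposition}

We first reduce the proof to function spaces. If the proposition fails, there
are $R_{n}$ and unit vectors $x_{n}\geq0$ with
$\Vert\Gamma(R_{n})x_{n}\Vert>n\Vert R_{n}Ax_{n}\Vert$. Let $X^{\prime}$ and
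$Y^{\prime}$ be the closed ideals generated by $x_{0}:=\sum2^{-n}x_{n}$ and by
$Ax_{0}$. Then the proposition also fails for the restriction
$A:X^{\prime}\rightarrow Y^{\prime}$. This restriction still satisfies (i).
Indeed, extend an objective from $X^{\prime}$ to $X$ by composing it with the
band projection onto $X^{\prime}$. That projection maps $F(b)$ into itself, so
an optimal solution remains optimal, and the resulting multiplier can be
restricted to $Y^{\prime}$.

So, for the rest of this section, we assume that $X$ and $Y$ have weak units,
and we represent them on probability spaces $(\Omega,\mu)$ and $(\Sigma,\nu)$.

\begin{lemma}
\label{l-cont}\emph{(a)} $L_{R}<\infty$ for every $R\subset\Sigma$.

\emph{(b)} If $\nu(R_{n})\rightarrow0$, then $\mu(\Gamma(R_{n}))\rightarrow0$.
\end{lemma}

Proof. (a) Take $b:=\chi_{\Sigma\setminus R}$ in Lemma \ref{l-zero}. The
projection $\Gamma(R)$ vanishes on $F(b)$, and so
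$\Vert\Gamma(R)x\Vert\leq d(x,X_{b})$.

(b) Otherwise we may assume that $\sum\nu(R_{n})<\infty$ and
$\inf\mu(\Gamma(R_{n}))>0$. Replacing $R_{n}$ by $\cup_{k\geq n}R_{k}$, we get
$R_{n}\downarrow\emptyset$, while $E:=\cap_{n}\Gamma(R_{n})$ is not null. Set
\[
b:=\sum\nolimits_{k\geq1}2^{-k}\big(1+\max\nolimits_{n\leq k}L_{R_{n}}\big)^{-1}\chi_{\Sigma\setminus R_{k}}.
\]
For $u\in F(b)$ and every $n$ one has
$\Vert Eu\Vert\leq L_{R_{n}}\Vert R_{n}b\Vert\leq2^{-n}\Vert\chi_{\Sigma}\Vert$.
So all elements of $X_{b}$ vanish on $E$. But $b>0$ a.e., and so Lemma
\ref{l-zero} gives $X_{b}=X$, a contradiction. \fin

For $E\subset\Omega$ and $S\subset\Sigma$, let $\lambda(E,S)\in[0,\infty]$ be
the infimum of those $L\geq0$ for which (\ref{r-LR}) holds for all
$R\subset S$ and all $x\in X_{+}$ supported in $E$. By positivity and
(\ref{r-gamma}), $\lambda$ is increasing and finitely subadditive in each
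variable. We have to prove that $\lambda(\Omega,\Sigma)<\infty$. The next
lemma uses Baire's theorem as in Saks' proof of the Vitali--Hahn--Saks theorem.

\begin{lemma}
\label{l-baire}For every $S\subset\Sigma$ there are $\delta,m>0$ such that
$\lambda(\Omega\setminus\Gamma(S\setminus W),S)\leq m$ whenever $W\subset S$
and $\nu(W)\leq\delta$.
\end{lemma}

Proof. The measurable subsets of $S$ form a complete metric space for the
distance $\nu(R\triangle R^{\prime})$. One has
$\Gamma(R)\triangle\Gamma(R^{\prime})\subset\Gamma(R\triangle R^{\prime})$.
By Lemma \ref{l-cont}(b) and order continuity, $\Vert\Gamma(R)x\Vert$ and
$\Vert RAx\Vert$ are therefore continuous in $R$ for fixed $x$. So the sets
$\{R\subset S\mid L_{R}\leq m\}$, $m\geq1$, are closed, and they cover the
space by Lemma \ref{l-cont}(a). Hence one of them contains a closed ball, with
center $R_{0}$ and radius $\delta>0$.

Let $W\subset S$ with $\nu(W)\leq\delta$, let $R\subset S$, and set
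$R^{\prime}:=(R\cap W)\cup(R_{0}\setminus W)$. Then $L_{R^{\prime}}\leq m$. If
$x\in X_{+}$ vanishes on $\Gamma(S\setminus W)$, then $Ax$ vanishes on
$S\setminus W$. Thus $RAx=R^{\prime}Ax$ and
$\Gamma(R)x=\Gamma(R\cap W)x=\Gamma(R^{\prime})x$, which gives
$\Vert\Gamma(R)x\Vert\leq m\Vert RAx\Vert$. \fin

\begin{lemma}
\label{l-diff}If $S$ is the atomless part of $\Sigma$, then
$\lambda(\Omega,S)<\infty$.
\end{lemma}

Proof. Take $\delta$, $m$ from Lemma \ref{l-baire} and set
$\Omega_{W}:=\Omega\setminus\Gamma(S\setminus W)$. For a finite partition
$\mathcal{P}$ of $S$ put $n_{\mathcal{P}}:=\sum_{R\in\mathcal{P}}\chi_{\Gamma(R)}$.
For every integer $K\geq1$,
\begin{equation}
[n_{\mathcal{P}}\leq K]=\bigcup\{\Omega_{W}\mid W\text{ is a union of at most }K\text{ cells of }\mathcal{P}\}.
\label{r-cover}
\end{equation}

We claim that for each $\eps>0$ there is $K$ such that
$\mu([n_{\mathcal{P}}>K])<\eps$ for all $\mathcal{P}$. By Lemma
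\ref{l-cont}(b) there is $\eta>0$ such that $\mu(\Gamma(R))\leq\eps/4$
whenever $\nu(R)\leq\eta$. Take an integer $K>4/(\eps\eta)$. Select each cell
of $\mathcal{P}$ independently with probability $1/K$, and let $R$ be the
union of the selected cells. By Markov's inequality, $\nu(R)>\eta$ with
probability at most $1/(K\eta)<\eps/4$. On the other hand, a point of
$[n_{\mathcal{P}}>K]$ lies in $\Gamma(R)$ with probability at least
$1-(1-1/K)^{K}\geq1/2$. Hence
$\frac{1}{2}\mu([n_{\mathcal{P}}>K])\leq\mathbb{E}\,\mu(\Gamma(R))<\eps/2$,
proving the claim.

Now let $R_{1},\dots,R_{n}\subset S$ be disjoint and such that
$E:=\cap_{i}\Gamma(R_{i})$ is not null. Take $K$ from the claim for
$\eps:=\mu(E)$, and then a partition whose cells have measure at most
$\delta/K$. By (\ref{r-cover}), $E\cap\Omega_{W}$ is not null for some $W$
with $\nu(W)\leq\delta$. A unit vector $x\geq0$ supported in this set
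satisfies $1=\Vert\Gamma(R_{i})x\Vert\leq m\Vert R_{i}Ax\Vert$ for all $i$.
By (\ref{r-count}), $n\leq K_{0}:=\lceil(Cm\Vert A\Vert)^{q}\rceil$.

Consequently $n_{\mathcal{P}}\leq K_{0}$ a.e.\ for every $\mathcal{P}$. Use
(\ref{r-cover}) once more, with cells of measure at most $\delta/K_{0}$. It
shows that $\Omega$ is a finite union of sets $\Omega_{W}$ with
$\lambda(\Omega_{W},S)\leq m$. \fin

Up to now we have used only problems with value $0$. On the atoms we need
another test problem, built from a triangular subsystem of the constraints.

\begin{lemma}
\label{l-atom}If $S$ is the union of the atoms of $\Sigma$, then
$\lambda(\Omega,S)<\infty$.
\end{lemma}

Proof. Assume that $\lambda(\Omega,S)=\infty$.

\emph{Step 1. There are distinct atoms $a_{0},a_{1},\dots$ such that no set
$\Gamma(a_{0})\cap\dots\cap\Gamma(a_{n})$ is null.} Suppose that
$\lambda(E,S)=\infty$ and that $T$ is a finite union of atoms. Lemma
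\ref{l-baire}, applied to $S\setminus T$, gives a finite union of atoms
$G\subset S\setminus T$ with
$\lambda(\Omega\setminus\Gamma(G),S\setminus T)<\infty$. Moreover,
$\lambda(\Omega,T)<\infty$ by Lemma \ref{l-cont}(a). Hence
$\lambda(\Omega\setminus\Gamma(G),S)<\infty$, and so
$\lambda(E\cap\Gamma(a),S)=\infty$ for some atom $a\subset G$. Start with
$E=\Omega$, $T=\emptyset$ and repeat with $E\cap\Gamma(a)$, $T\cup a$. This
gives the sequence, because $\lambda(\emptyset,S)=0$.

\emph{Step 2. A triangular subsystem.} Set
$e_{k}:=\chi_{a_{k}}/\Vert\chi_{a_{k}}\Vert$, define
$\varphi_{k}\in Y_{+}^{\ast}$ by $\chi_{a_{k}}y=\ip{y}{\varphi_{k}}e_{k}$, and
put $f_{k}:=A^{\ast}\varphi_{k}$. Then
$\ip{x}{f_{k}}=\Vert\chi_{a_{k}}Ax\Vert$ for $x\in X_{+}$, and
$[f_{k}>0]=\Gamma(a_{k})$. By Step 1, the measure algebra of $\Omega$ has an
ultrafilter $\mathcal{U}$ containing all the sets $\Gamma(a_{k})$.

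Fix $\eps>0$ and suppose that $[f_{k}>\eps f_{0}]\in\mathcal{U}$ for $n$
indices $k$. Take a unit vector $x\geq0$ supported in the intersection of
these $n$ sets with $\Gamma(a_{0})$. For each of these indices,
\[
\Vert\chi_{a_{k}}Ax\Vert\geq\eps\Vert\chi_{a_{0}}Ax\Vert\geq\eps/L_{a_{0}},
\]
so (\ref{r-count}) bounds $n$. Therefore
$[0<f_{k}\leq\eps f_{0}]\in\mathcal{U}$ for all large $k$. Also
$\mu(\Gamma(a_{k}))\rightarrow0$ by Lemma \ref{l-cont}(b). Keeping $a_{0}$ and
passing to a subsequence, we can thus arrange inductively that, with
$D_{0}:=\Gamma(a_{0})$,
\[
D_{n}:=D_{n-1}\cap[0<f_{n}\leq4^{-n}f_{0}]\in\mathcal{U},\qquad
\mu(\Gamma(a_{n}))\leq4^{-n}\mu(D_{n-1})\quad(n\geq1).
\]
Then $\sum_{k>n}\mu(\Gamma(a_{k}))<\mu(D_{n})$, so
$E_{n}:=D_{n}\setminus\cup_{k>n}\Gamma(a_{k})$ is not null. On $E_{n}$ one has
\begin{equation}
0<f_{k}\leq4^{-k}f_{0}\ \ (1\leq k\leq n),\qquad f_{k}=0\ \ (k>n). \label{r-tri}
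\end{equation}

\emph{Step 3. A solvable problem without multipliers.} Set
$E:=\cup_{n\geq1}E_{n}$, $R:=\cup_{k\geq1}a_{k}$ and
\[
\overline{x}:=\chi_{E},\qquad b:=A\overline{x}+\chi_{\Sigma\setminus R},\qquad
c:=\chi_{E}\sum\nolimits_{k\geq1}2^{k}f_{k}.
\]
By (\ref{r-tri}), $0\leq c\leq f_{0}$, and so $c\in X^{\ast}$. For $u\in F(b)$,
\[
\ip{u}{c}\leq\sum\nolimits_{k\geq1}2^{k}\ip{Au}{\varphi_{k}}
\leq\sum\nolimits_{k\geq1}2^{k}\ip{A\overline{x}}{\varphi_{k}}=\ip{\overline{x}}{c}.
\]
Hence $\overline{x}$ is optimal. By (i) there is a multiplier $z$, and
\[
0=\ip{b}{z}-\ip{\overline{x}}{c}=\ip{\overline{x}}{A^{\ast}z-c}+\ip{\chi_{\Sigma\setminus R}}{z}.
\]
Both terms are nonnegative, so $A^{\ast}z=c$ on $E$ and $z$ is supported in
$R$. The latter gives $A^{\ast}z=\sum_{k\geq1}t_{k}f_{k}$, where
$t_{k}:=\ip{e_{k}}{z}\in[0,\Vert z\Vert]$. By (\ref{r-tri}), on $E_{n}$ one
has $\sum_{k=1}^{n}(t_{k}-2^{k})f_{k}=0$ and $f_{n}>0$. Induction yields
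$t_{n}=2^{n}$ for all $n$, contradicting $t_{n}\leq\Vert z\Vert$. \fin

Lemmas \ref{l-diff} and \ref{l-atom} and the subadditivity of $\lambda$ give
$\lambda(\Omega,\Sigma)<\infty$. This completes the proof of Proposition
\ref{p-unif}.

\section{The decomposition of the operator}

We no longer assume that there are weak units. Set $L:=\sup_{R}L_{R}$ and
$N:=\lfloor(CL\Vert A\Vert)^{q}\rfloor$. Taking $R=I$ in (\ref{r-LR}) shows
that $N\geq1$.

\begin{proposition}
\label{p-dec}$A$ is the sum of $N$ elementary operators, each with constant
$M=3NL$.
\end{proposition}

Proof. By (\ref{r-count}) and (\ref{r-LR}), for disjoint band projections
$R_{1},\dots,R_{n}$ of $Y$,
\begin{equation}
\Gamma(R_{1})\cdots\Gamma(R_{n})\neq0\ \Rightarrow\ n\leq N. \label{r-N}
\end{equation}

\emph{Step 1. The summands.} Call a band projection $E$ of $X$ \emph{simple}
if there are disjoint band projections $R_{1},\dots,R_{N}$ of $Y$ (possibly
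zero), with sum $I$, such that
\begin{equation}
E\,\Gamma(R^{\prime})\Gamma(R^{\prime\prime})=0\quad\text{whenever }
R^{\prime}R^{\prime\prime}=0\text{ and }R^{\prime},R^{\prime\prime}\leq R_{k}\text{ for some }k.
\label{r-simple}
\end{equation}
Every band projection $E_{0}\neq0$ dominates a nonzero simple one. To see
this, take disjoint $R_{1},\dots,R_{n}$ such that
$E:=E_{0}\Gamma(R_{1})\cdots\Gamma(R_{n})\neq0$, with $n$ as large as
possible. One has $1\leq n\leq N$ by (\ref{r-gamma}) and (\ref{r-N}).
Enlarging $R_{1}$, we may assume that $\sum R_{k}=I$. If (\ref{r-simple})
failed, replacing $R_{k}$ by $R^{\prime},R^{\prime\prime}$ would contradict
the maximality of $n$.

By Zorn's lemma there is a disjoint family $(E_{\alpha})$ of simple
projections with supremum $I$. Let $R_{\alpha1},\dots,R_{\alpha N}$ correspond
to $E_{\alpha}$, and define
\[
B_{k}x:=\sum\nolimits_{\alpha}R_{\alpha k}AE_{\alpha}x,\qquad
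\Phi_{k}(R):=\sup\nolimits_{\alpha}E_{\alpha}\Gamma(RR_{\alpha k}),\qquad
\pi_{k}:=\Phi_{k}(I).
\]
For $x\geq0$ the finite partial sums increase and are bounded by $Ax$, so the
series converges. Thus the $B_{k}$ are positive operators with sum $A$. By
(\ref{r-gamma}) and (\ref{r-simple}), $\Phi_{k}$ preserves suprema and
disjointness.

\emph{Step 2. $B_{k}$ preserves intervals.} Given $R$ and $\alpha$, set
$R^{\prime}:=RR_{\alpha k}$ and $R^{\prime\prime}:=(I-R)R_{\alpha k}$. By
(\ref{r-gamma}) and (\ref{r-simple}),
\[
R_{\alpha k}AE_{\alpha}\Phi_{k}(R)=R^{\prime}A\Gamma(R^{\prime})E_{\alpha}
+R^{\prime\prime}A\Gamma(R^{\prime\prime})\Gamma(R^{\prime})E_{\alpha}=RR_{\alpha k}AE_{\alpha}.
\]
Summing over $\alpha$ we get
\begin{equation}
B_{k}\Phi_{k}(R)=RB_{k}; \label{r-int}
\end{equation}
in particular $B_{k}\pi_{k}=B_{k}$. For $x\geq0$, the set
$B_{k}[0,x]\subset[0,B_{k}x]$ is convex and weakly compact, and by
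(\ref{r-int}) it contains all the components $RB_{k}x$ of $B_{k}x$. By
Freudenthal's spectral theorem, the closed convex hull of these components is
$[0,B_{k}x]$. Hence $B_{k}[0,x]=[0,B_{k}x]$.

\emph{Step 3. The lower bound.} We show that
$\Vert x\Vert\leq3NL\Vert B_{k}x\Vert$ when $x=\pi_{k}x\geq0$. By density we
may assume that $x=\sum_{\alpha\in J}E_{\alpha}x$ with $J$ finite. Take
disjoint band projections $S_{1},\dots,S_{m}$ with sum $I$ that refine the
partitions $(R_{\alpha j})_{j}$ for all $\alpha\in J$. Write $x$ as a finite
sum of nonzero disjoint components $x_{\beta}$, each of which is either fixed
or annihilated by each $E_{\alpha}$ and each $\Gamma(S_{i})$. Set
$H_{\beta}:=\{i\mid\Gamma(S_{i})x_{\beta}=x_{\beta}\}$. Then
$S_{i}Ax_{\beta}=0$ for $i\notin H_{\beta}$, and $|H_{\beta}|\leq N$ by
(\ref{r-N}).

Let $\alpha$ be the index with $E_{\alpha}x_{\beta}=x_{\beta}$. Since
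$x_{\beta}=\pi_{k}x_{\beta}=\Gamma(R_{\alpha k})x_{\beta}$, there is
$i_{\beta}\in H_{\beta}$ with $S_{i_{\beta}}\leq R_{\alpha k}$. This index is
unique by (\ref{r-simple}), and so $B_{k}x_{\beta}=S_{i_{\beta}}Ax_{\beta}$.

We now isolate the indices $i_{\beta}$ by random sampling, a standard device
in combinatorics. For $G\subset\{1,\dots,m\}$ set $S_{G}:=\sum_{i\in G}S_{i}$,
and let $x_{G}$ be the sum of those $x_{\beta}$ for which
$G\cap H_{\beta}=\{i_{\beta}\}$. Then $\Gamma(S_{G})x_{G}=x_{G}$ and
$S_{G}Ax_{G}=B_{k}x_{G}\leq B_{k}x$. So (\ref{r-LR}) gives
$\Vert x_{G}\Vert\leq L\Vert B_{k}x\Vert$. Put each $i$ in $G$ independently
with probability $1/N$. For every $\beta$, the event
$G\cap H_{\beta}=\{i_{\beta}\}$ has probability at least
$N^{-1}(1-1/N)^{N-1}\geq1/(3N)$; for $N=1$ it is certain. Hence
$x\leq3N\,\mathbb{E}x_{G}$, and so $\Vert x\Vert\leq3NL\Vert B_{k}x\Vert$. \fin

Theorem \ref{t-main} is now proved.

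\section{On the assignment model}

In the usual form of the assignment model, $x$ is a measure on a product
$K_{1}\times K_{2}$ and $Ax:=(x_{1},x_{2})$ is the pair of its marginals, all
spaces having the variation norm. This operator does not preserve intervals:
for $0\neq x\geq0$, the element $(x_{1},0)$ of $[0,Ax]$ is not in $A(X_{+})$.
However, $x\mapsto(x_{1},0)$ and $x\mapsto(0,x_{2})$ are elementary, by the
Radon--Nikod\'{y}m theorem. So it is assertion (v) with two summands that
explains the familiar Lipschitz property of this model. The next result says
that in $L^{1}$ there is essentially no other model with multipliers for all
data.

\begin{corollary}
\label{c-L1}Let $(\Omega,\mu)$ be a probability space, $\nu$ a Borel
probability measure on a Polish space $\Sigma$, and
$A:L^{1}(\mu)\rightarrow L^{1}(\nu)$ a strictly positive operator. The
assertions of Theorem \ref{t-main} hold iff
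\begin{equation}
\int_{R}Ax\,d\nu=\sum_{k=1}^{N}\int_{\sigma_{k}^{-1}(R)}g_{k}\,x\,d\mu
\quad(x\in L^{1}(\mu),\ R\subset\Sigma\text{ Borel}) \label{r-ass}
\end{equation}
for some $N,M\geq1$, measurable sets $\Omega_{k}\subset\Omega$, measurable
weights $g_{k}:\Omega_{k}\rightarrow[1/M,M]$, and measurable maps
$\sigma_{k}:\Omega_{k}\rightarrow\Sigma$ under which $\nu$-null sets have
$\mu$-null preimages.
\end{corollary}

Proof. Assume (i), take $B_{k}$ and $\Phi_{k}$ from the proof of Proposition
\ref{p-dec}, and set $\Omega_{k}:=\Phi_{k}(\Sigma)$. Then $\Phi_{k}$ is a
$\sigma$-homomorphism from the Borel sets of $\Sigma$ to the measure algebra
of $\Omega_{k}$, and it vanishes on $\nu$-null sets. By Sikorski's theorem
\cite[Th.\ 15.9]{Kec}, such a homomorphism has the form
$R\mapsto\sigma_{k}^{-1}(R)$ for a measurable map $\sigma_{k}$. Put
$g_{k}:=B_{k}^{\ast}\chi_{\Sigma}\in L^{\infty}(\mu)$. The lower bound for
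$B_{k}$ gives $g_{k}\geq1/(3NL)$ a.e.\ on $\Omega_{k}$, and integrating
(\ref{r-int}) gives (\ref{r-ass}).

Conversely, the $k$-th term of (\ref{r-ass}) defines a positive operator
$B_{k}$ with $\Vert\chi_{\Omega_{k}}x\Vert\leq M\Vert B_{k}x\Vert$ for
$x\geq0$. Every $y\in[0,B_{k}x]$ equals $hB_{k}x$ for a Borel function
$0\leq h\leq1$, and then $y=B_{k}(\chi_{\Omega_{k}}(h\circ\sigma_{k})x)$. So
$B_{k}$ is elementary. \fin

In (\ref{r-ass}), each activity $\omega$ is a coalition of at most $N$ types
$\sigma_{k}(\omega)$, which take part in comparable proportions. For matrices
the criterion is even simpler.

\begin{corollary}
\label{c-lp}Let $1\leq p<\infty$ and let $A=(a_{ij})$ be a positive operator
on $\ell^{p}$ without zero columns. The assertions of Theorem \ref{t-main}
hold iff $\theta:=\inf\{a_{ij}\mid a_{ij}>0\}>0$.
\end{corollary}

Proof. Assume (i) and let $a_{ij}>0$. Apply (\ref{r-LR}) to $R=\{i\}$ and the
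$j$-th unit vector, with the uniform constant $L$ of Proposition \ref{p-unif}.
This gives $a_{ij}\geq1/L$.

Conversely, let $\theta>0$. Each column has at most
$(\Vert A\Vert/\theta)^{p}$ nonzero entries. Let $B_{k}$ keep only the $k$-th
nonzero entry of each column, and let $\pi_{k}$ project onto the columns
having such an entry. As in the preceding proof, $B_{k}$ preserves intervals.
Moreover, $\Vert B_{k}x\Vert\geq\theta\Vert\pi_{k}x\Vert$ for $x\geq0$,
because $(\sum t_{j})^{p}\geq\sum t_{j}^{p}$ for $t_{j}\geq0$. \fin

\section{Two examples}

Finite cotype cannot be replaced by order continuity in Theorem \ref{t-main}.
In $c_{0}$, multipliers may exist for all data although a value function is
not Lipschitz.

\begin{example}
\label{e-c0}Let $T$ be the disjoint union of sets $T_{n}$ $(n\geq0)$ with
$|T_{n}|=4^{n}$, and define $A:\ell^{1}(T)\rightarrow c_{0}(T)$ by
\[
(Ax)_{i}:=x_{i}+\sum\nolimits_{m>n}\sum\nolimits_{j\in T_{m}}x_{j}\quad(i\in T_{n}).
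\]
Then assertion \emph{(ii)} of Theorem \ref{t-main} holds, but \emph{(iii)}
does not.
\end{example}

Proof. Set $U_{n}:=\cup_{m<n}T_{m}$. The constraints of (D) are
$z\in\ell^{1}(T)_{+}$ and
\begin{equation}
z_{j}+\sum\nolimits_{i\in U_{n}}z_{i}\geq c_{j}\quad(n\geq0,\ j\in T_{n}). \label{r-dual}
\end{equation}
Fix $(b,c)$. Restricting (P) to vectors supported in $U_{n}$ gives a finite,
bounded linear program. So there is $z^{n}\geq0$, supported in $U_{n}$, which
satisfies (\ref{r-dual}) for $j\in U_{n}$ and has
$\ip{b}{z^{n}}\leq v_{c}(b)$. These properties survive when the coordinates
are truncated at $\Vert c\Vert$. A coordinatewise limit $z$ of a subsequence
then satisfies all of (\ref{r-dual}), and $\sum b_{i}z_{i}\leq v_{c}(b)$. If
$z\notin\ell^{1}(T)$, choose $n$ with $\sum_{i\in U_{n}}z_{i}\geq\Vert c\Vert$
and replace $z$ by $\chi_{U_{n}}z$, which still satisfies (\ref{r-dual}). In
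both cases, weak duality shows that we have a multiplier.

Now take $c_{j}:=1-2^{-n}$ for $j\in T_{n}$. For $n\geq1$ set
$b:=4^{n}\chi_{U_{n}}$ and $b^{\prime}:=b+\chi_{T_{n}}=A\chi_{T_{n}}$. Then
$v_{c}(b^{\prime})\geq4^{n}(1-2^{-n})$. Every $x\in F(b)$ is supported in
$U_{n}$, and $\Vert x\Vert\leq4^{n}$ by the constraint indexed by $T_{0}$.
Hence $v_{c}(b)\leq4^{n}(1-2^{1-n})$. So
$v_{c}(b^{\prime})-v_{c}(b)\geq2^{n}$, while $\Vert b^{\prime}-b\Vert=1$. \fin

Even for reflexive $Y$, the error bound does not imply the decomposition.

\begin{example}
Let $Y$ be the $\ell^{2}$-sum of the spaces
$(\mathbb{R}^{n},\Vert\cdot\Vert_{\infty})$, $n\geq1$, and define
$A:\ell^{2}\rightarrow Y$ by $Ax:=(x_{n}\mathbf{1}_{n})_{n\geq1}$, where
$\mathbf{1}_{n}:=(1,\dots,1)\in\mathbb{R}^{n}$. Then assertion \emph{(iv)} of
Theorem \ref{t-main} holds, but \emph{(v)} does not.
\end{example}

Proof. For $b=(b_{n})\in Y_{+}$, let $\beta_{n}$ be the least coordinate of
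$b_{n}$. For $x\geq0$, both $d(x,F(b))$ and $\Vert(Ax-b)^{+}\Vert$ equal the
$\ell^{2}$-norm of $((x_{n}-\beta_{n})^{+})_{n}$. So (iv) holds with $L=1$.
An operator that preserves intervals maps each unit vector of the canonical
basis to a vector with at most one nonzero coordinate. But $A$ maps the $n$-th
one to a vector with $n$ nonzero coordinates. \fin

We do not know whether (i) $\Rightarrow$ (iv) holds for every $Y$ that
contains no copy of $c_{0}$.

\section{On covering problems and Kretschmer's example}

In this section $X$ and $Y$ are arbitrary Banach lattices and $A$ is any
positive operator. For $c\in X_{+}^{\ast}$ consider the value function
\[
w_{c}(b):=\inf\{\ip{x}{c}\mid x\in X_{+},\ Ax\geq b\}\quad(b\in Y).
\]
It is nonnegative, increasing and sublinear, and its domain is
$D:=A(X_{+})-Y_{+}$. (For $c\notin X_{+}^{\ast}$ the value would be $-\infty$
on $D$.) By \cite[Prop.\ 3]{Zal}, $\partial w_{c}(b)\neq\emptyset$ iff the
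dual problem has an optimal solution and the same finite value.

\begin{theorem}
\label{t-cov}The following assertions are equivalent:

\emph{(a)} $\partial w_{c}(b)\neq\emptyset$ for all $b\in D$ and $c\in X_{+}^{\ast}$;

\emph{(b)} $w_{c}|_{D}$ is Lipschitz for every $c\in X_{+}^{\ast}$;

\emph{(c)} $D$ is closed.
\end{theorem}

The sufficiency of (c) is a standard open mapping argument; the point of the
theorem is its necessity.

\medskip Proof. Let $J$ be the ideal of $Y$ generated by $A(X)$, with the
lattice norm
\[
p(y):=\inf\{\Vert x\Vert\mid x\in X_{+},\ |y|\leq Ax\}.
\]
One has $\Vert y\Vert\leq\Vert A\Vert p(y)$. If $|y_{n}|\leq Ax_{n}$ with
$x_{n}\geq0$ and $\sum\Vert x_{n}\Vert<\infty$, then
$|\sum_{k\geq n}y_{k}|\leq A\sum_{k\geq n}x_{k}$; so $(J,p)$ is complete.
Moreover, $D=\{b\mid b^{+}\in J\}$ and $J=D\cap(-D)$. Hence (c) holds iff $J$
is closed in $Y$, that is, iff $p$ is equivalent to $\Vert\cdot\Vert$ on $J$.

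Since $w_{c}(b)=w_{c}(b^{+})$ and $w_{c}\leq\Vert c\Vert p$ on $J$, one has
\begin{equation}
|w_{c}(b_{1})-w_{c}(b_{2})|\leq\Vert c\Vert\,p(b_{1}^{+}-b_{2}^{+})\quad(b_{1},b_{2}\in D).
\label{r-p}
\end{equation}
This proves (c) $\Rightarrow$ (b). The extension argument of Section 2 gives
(b) $\Rightarrow$ (a).

Assume (a). Let $\Psi$ be the positive part of the unit ball of
$(J,p)^{\ast}$. For $\psi\in\Psi$, the functional $\psi\circ A$ is positive,
has norm at most $1$, and satisfies
\begin{equation}
w_{c+t\,\psi\circ A}(b)\geq w_{c}(b)+t\psi(b)\quad(b\in J,\ c\in X_{+}^{\ast},\ t\geq0).
\label{r-psi}
\end{equation}

\emph{Step 1. If $e\in J_{+}$, $y_{n}\in[0,e]$ and
$\Vert y_{n}\Vert\rightarrow0$, then $p(y_{n})\rightarrow0$.} Otherwise we may
assume that $\Vert y_{n}\Vert\leq2^{-n}$ and $p(y_{n})\geq\eps>0$. The
sequence $h_{n}:=e\wedge\sum_{k\geq n}y_{k}$ decreases,
$\Vert h_{n}\Vert\rightarrow0$ and $p(h_{n})\geq\eps$. Choose
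$\psi_{n}\in\Psi$ with $\psi_{n}(h_{n})\geq\eps$, and let $\psi$ be a
weak$^{\ast}$ cluster point of $(\psi_{n})$. Then $\psi(h_{n})\geq\eps$ for
all $n$. By (\ref{r-psi}), $w:=w_{\psi\circ A}$ satisfies $w(h_{n})\geq\eps$.

By (a), $w$ is lower semicontinuous at each point of $D$. So the sets
\[
K:=\{b\in[0,e]\mid w(b)\leq\eps\},\quad
K_{m}:=\{b\in K\mid\forall y\in Y:w(b)\leq w(y)+m\Vert b-y\Vert\}
\]
are closed in $Y$, and $K=\cup_{m\geq1}K_{m}$, again by (a). By Baire's
theorem, some $K_{m}$ contains a nonempty relatively open subset $U$ of $K$.
Clearly $w$ is $m$-Lipschitz on $U$. Multiplying a point of $U$ by a number
slightly less than $1$, we find $b\in U$ with $w(b)<\eps$.

By (\ref{r-p}), the function $t\mapsto w(b\vee th_{n})$ is continuous on
$[0,1]$, so it takes the value $\eps$ at some $t_{n}$. The points
$b\vee t_{n}h_{n}$ lie in $K$ and tend to $b$ in $Y$. This contradicts the
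continuity of $w|_{U}$.

\emph{Step 2.} Suppose now that (c) fails. We claim that for all $e\in J_{+}$
and $\eta>0$ there are $y\in J_{+}$ and $\psi\in\Psi$ with
\begin{equation}
p(y)=1,\quad\Vert y\Vert\leq\eta,\quad\psi(y)\geq1/2,\quad\psi(e)\leq\eta. \label{r-hump}
\end{equation}
Indeed, $J_{+}$ contains elements with $p(y)=1$ and $\Vert y\Vert$ arbitrarily
small. By Step 1 we can choose one with $\Vert y\Vert\leq\eta$ and
$p(y\wedge\eta^{-1}e)\leq1/2$; then $p((y-\eta^{-1}e)^{+})\geq1/2$. The
Hahn--Banach theorem, applied to the sublinear function $u\mapsto p(u^{+})$,
gives $\psi\in\Psi$ with $\psi(y-\eta^{-1}e)\geq1/2$. This implies
(\ref{r-hump}).

\emph{Step 3.} Set $b_{0}:=0$ and $c_{0}:=0$. Given $b_{n-1}\in J_{+}$ and
$c_{n-1}\in X_{+}^{\ast}$, put $r_{n}:=w_{c_{n-1}}(b_{n-1})$ and choose
$x_{n}\in X_{+}$ with $Ax_{n}\geq b_{n-1}$ and
$\ip{x_{n}}{c_{n-1}}\leq r_{n}+8^{-n}$. Take $y_{n}$, $\psi_{n}$ from
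(\ref{r-hump}) for $e:=A(x_{1}+\dots+x_{n})$ and $\eta:=4^{-n}$, and set
\[
b_{n}:=b_{n-1}+2^{-n}y_{n},\qquad c_{n}:=c_{n-1}+2^{-n}\psi_{n}\circ A.
\]
These increasing sequences converge to some $b$ in $(J,p)$ and some $c$ in
$X^{\ast}$, and $\Vert b-b_{n-1}\Vert\leq2\cdot8^{-n}$. By (\ref{r-psi}),
\[
w_{c}(b)\geq w_{c_{n}}(b)\geq r_{n}+2^{-n}\psi_{n}(b)\geq r_{n}+4^{-n}/2.
\]
On the other hand, $\psi_{k}(Ax_{n})\leq4^{-k}$ for $k\geq n$, and so
\[
w_{c}(b_{n-1})\leq\ip{x_{n}}{c}\leq r_{n}+8^{-n}+\sum\nolimits_{k\geq n}8^{-k}\leq r_{n}+3\cdot8^{-n}.
\]
Therefore $(w_{c}(b)-w_{c}(b_{n-1}))/\Vert b-b_{n-1}\Vert\rightarrow\infty$.
Hence $\partial w_{c}(b)=\emptyset$, contradicting (a). \fin

In Kretschmer's example, $D=\{y\in L^{2}\mid y^{+}\in L^{\infty}\}$ is a
proper dense subset of $L^{2}$ by \cite[Lem.\ 6]{Zal}. Theorem \ref{t-cov}
shows that this fact alone forces some feasible problem with the same operator
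and a nonnegative objective to have no multiplier.

Finally, the packing condition is strictly stronger than the covering one. If
$A$ is a finite sum of elementary operators, the lifting used for
(v) $\Rightarrow$ (iv) gives $p\leq(\sum M_{k})\Vert\cdot\Vert$ on $J$, and so
$D$ is closed. In the other direction, every operator $A\geq I$ on $\ell^{p}$
has $D=\ell^{p}$. If its positive entries have infimum $0$, Corollary
\ref{c-lp} provides a solvable packing problem without multipliers.

\end{document}
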